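# Classification of 2-dimensional array patterns under noise in several directions: how much stability small networks must lose

Claude

*Autonomous unpublished manuscript*

## Abstract

A districted neural network cuts an array into disjoint regions and combines the opinions formed in them. Chen, Xue and Tokuda showed that it can withstand more block noise than a single neuron. They conjectured that the advantage holds for all neural networks, and asked what further levels of districting would achieve.

We study this question for independent cells with a small margin. A noise block is a straight chain of $n$ squares, may take any of $q\ge2$ fixed directions, and may cross other blocks. Up to factors polylogarithmic in the array size, the best normalized stability of a districted network of monotone neurons is $n^{1/(2q)}$. The limit allows any depth, region shapes, nonnegative weights and nondecreasing activations, and $q+2$ levels of majority neurons attain it. A monotone classifier of linear size with overlapping regions attains $n^{1/2}$.

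The limit follows from a tradeoff between memory and stability. Up to the same factors, a monotone classifier that reads the array once, in any fixed order, with $W$ bits of memory has stability at most $(nW^{q-1})^{1/(2q)}$. For horizontal and vertical blocks this is tight from logarithmic memory up to $W=n$.

*Keywords:* Districted neural network; Concentrated noise; Stability; Lower bound; Memory; Influence

## 1. Introduction

### 1.1. Problem definition

Consider an array of $N$ independent signs whose common mean, $+\varepsilon$ or $-\varepsilon$, determines its label. Noise overwrites some blocks of cells with the wrong sign. A single majority neuron fails when a fraction of order $\varepsilon$ of the array is overwritten.

Chen, Xue, and Tokuda (2010) analyzed a network that takes a majority in each region and then a majority of the regional results. For $n_l\times n_w$ blocks, regions of the same shape and small $\varepsilon$, their Theorem 3 raises the tolerated fraction to order $\varepsilon\sqrt{n_ln_w}$. Their Section 3.5 conjectures that districting keeps its advantage for more complicated networks. Their Section 5 proposes subdividing the regions recursively.

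All blocks in that analysis have the same orientation. Scratches on an image need not, and a region suited to horizontal scratches is badly suited to vertical ones. One might hope to repair this with more levels, better shapes or better neurons. We determine how much such a repair can achieve.

Let a block be a chain of $n$ squares of side $a$ in one of $q\ge2$ fixed directions, with crossings allowed. Write the tolerated noise density as $a\varepsilon\Gamma$. Assume that $\varepsilon\le1/(2an)$ and that $n$ and $\varepsilon^2N$ exceed a constant. Up to powers of $\log N$, the results are as follows.

| Monotone classifiers | Best $\Gamma$ | Theorems |
|---|---|---|
| Unrestricted | $n^{1/2}$ | 1, 5 |
| Districted networks of monotone neurons, any depth | $n^{1/(2q)}$ | 3, 4 |
| Districted networks of width $h$, any depth | at most $(nh^{q-1})^{1/(2q)}$ | 3 |
| One pass with $W$ bits | at most $(nW^{q-1})^{1/(2q)}$ | 2 |
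| One pass, horizontal and vertical blocks, $C\log N\le W\le n$ | $(nW)^{1/4}$ | 2, 5 |

Width, defined in Section 2.1, counts the bounded-precision first-layer neurons of a sub-network.

For example, take $n_l\times n_w$ rectangles with $n_w$ a large multiple of $n_l$, and allow both orientations. Up to logarithmic factors, the best districted network of monotone neurons tolerates density $\varepsilon n_l^{3/4}n_w^{1/4}$, while overlapping regions tolerate $\varepsilon n_l^{1/2}n_w^{1/2}$.

### 1.2. Relation with previous work

The model comes from Chen et al. (2010) and from the study of regional voting by Chen and Tokuda (2005).

The exponent $1/2$ in the first row of the table is not new. For blocks from one known partition, it is the gain in the untrusted-batch model of Qiao and Valiant (2018). Our Theorem 1 is their two-point argument, whose idea goes back to Huber (1965). Corrupted rows and columns occur together in robust estimation for random graphs. There Acharya, Jain, Kamath, Suresh, and Zhang (2022) obtain the same exponent; see also Chen, Ding, Hua, and Tiegel (2025). The building block of Theorem 5 is a monotone variant of the prune-then-mean rule of Acharya et al. The general lower bounds in this literature apply to all estimators, so they cannot go below the exponent $1/2$.

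Memory and communication lower bounds are known for detecting a hidden biased coordinate (Shamir, 2014; Braverman, Garg, Ma, Nguyen, & Woodruff, 2016), for the coin problem (Braverman, Garg, & Woodruff, 2020), and for the needle problem (Lovett & Zhang, 2023). We borrow their principle that a short message cannot be informative about many perturbations at once. Here, however, the classifier chooses its reading order and is never required to detect the noise.

Three other ideas are borrowed:

- attacking a martingale by small online biases (e.g. Haitner & Karidi-Heller, 2020);
- rounding the ordered states of a monotone computation (Meka & Zuckerman, 2013);
- comparing two perturbations by a differential inequality (Aizenman & Grimmett, 1991).

To our knowledge, the influence inequality of Lemma 1, the resulting tradeoff and the exponent $1/(2q)$ are new.

Section 2 sets up the model and proves the main lemmas. Section 3 derives the limits on stability. In place of experiments, Section 4 gives explicit networks that attain them. Section 5 lists open questions.

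## 2. Basic model and assumption

### 2.1. Bi-label classification problem and network models

The grid is $L\times L$, with $N=L^2$ cells. Under $P_\mu$ the cells are independent signs of mean $\mu$, and $E_\mu$ denotes expectation. The classes "+" and "−" have laws $P_\varepsilon$ and $P_{-\varepsilon}$. Thus $\varepsilon$ is the margin $\alpha-\beta$ of Chen et al. (2010).

A *classifier* is a function $f:\{\pm1\}^N\to\{0,1\}$, where $1$ means "+". It is *monotone* if raising a cell never lowers $f$. The networks in the stability theorems of Chen et al. are monotone. The restriction matters, because a non-monotone classifier could recognize a solid block and discard it. For a monotone classifier, a solid block of the wrong sign is the worst possible content.

A *districted network* is a rooted tree of sub-networks whose leaves are distinct cells. The region of a node is the set of cells below it. Depth, fan-in and region shapes are unrestricted. We consider two kinds of sub-network.

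1. **Monotone neurons.** A node with inputs $y_i$ outputs $\varphi(\sum_i w_iy_i)$. The weights $w_i\ge0$ are arbitrary reals, and $\varphi$ is an arbitrary nondecreasing function. Both may vary from node to node.
2. **Width $h$.** A node forms $h$ sums $\sum_i\psi_{j,i}(y_i)$, $1\le j\le h$, whose terms are integers of absolute value at most $N^{10}$. Its output is an arbitrary, possibly vector-valued, function of these sums. This covers sub-networks with $h$ first-layer neurons of bounded precision, followed by any further layers.

A classifier has *memory $W$* if it can be computed by reading the cells once, in some fixed order, through updates $s_t=\sigma_t(s_{t-1},x_t)$ with at most $2^W$ states at each time. The initial state is fixed, the maps $\sigma_t$ are arbitrary, and the final state determines the output.

### 2.2. Noise definition

Fix pairwise non-parallel primitive vectors $e_1,\dots,e_q\in\mathbb Z^2$, with $q\ge2$. A *noise block* of direction $e_d$ is the intersection of the grid with
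$$\bigcup_{j=0}^{n-1}\bigl(p+ja\,e_d+\{0,\dots,a-1\}^2\bigr),\qquad p\in\mathbb Z^2 .$$
For the two coordinate directions, these are the $a\times an$ and $an\times a$ rectangles. Unlike Chen et al., we allow blocks to overlap, so that scratches can cross. White noise only changes the mean of the cells, and we do not treat it separately.

Let $x^{U\leftarrow b}$ be $x$ with all cells of $U$ set to $b$, and put $f_U(x)=f(x^{U\leftarrow-1})$.

### 2.3. Stability criterion

A classifier *tolerates density $\eta$* if, for every union $U$ of at most $\eta N/(a^2n)$ noise blocks,
$$E_\varepsilon f(x^{U\leftarrow-1})\ge\tfrac23\qquad\text{and}\qquad E_{-\varepsilon}f(x^{U\leftarrow+1})\le\tfrac13 .$$
The positions of the blocks may therefore depend on the classifier, but not on the values of the cells.

Let $\eta(f)$ be the supremum of the tolerated densities, or $0$ if there are none. The *normalized stability* is
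$$\Gamma(f)=\frac{\eta(f)}{a\varepsilon}.$$

### 2.4. Assumption

The letters $c,C$ denote positive constants that depend only on $e_1,\dots,e_q$ and may change from line to line. The symbol $\asymp$ means equality up to such constants.

**Basic Assumption.** The integer $a$ divides $L$, we have $0<\varepsilon\le1/(2an)$, and both $n$ and $\varepsilon^2N$ exceed a sufficiently large constant.

In particular, $L/(an)$ is large.

Tile the plane by aligned $a\times a$ squares. For each $d$, cut every line of squares of direction $e_d$ into chains of $n$ squares. Let $\mathcal B$ consist of the resulting blocks that meet the grid, each labeled by its direction. Then:

- every cell lies in exactly $q$ members of $\mathcal B$;
- every member has at most $a^2n$ cells;
- distinct members share at most $a^2$ cells;
- $|\mathcal B|\le CN/(a^2n)$.

### 2.5. Influence of cells and of blocks

Define
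$$I_\mu(f)=\frac{d}{d\mu}E_\mu f=\frac12\sum_i E_\mu\bigl[f(x^{i\leftarrow+1})-f(x^{i\leftarrow-1})\bigr],\qquad D_\mu(f)=\sum_{S\in\mathcal B}E_\mu[f-f_S].$$
The first quantity measures the response to the margin, and the second the response to blocks. With little memory, the second cannot be much smaller than the first.

**Lemma 1.** *Let $f$ be monotone with memory $W$, where $\log_2(N+1)\le W\le n$. Put $g=(nW^{q-1})^{1/(2q)}$. For $|\mu|\le1/2$,*
$$I_\mu(f)\le C\,a\,g\,(\log N)^2\,D_\mu(f)+1/N .$$

The idea is to lower the means of the cells of one block slightly, and to pause whenever the memory begins to reveal the change. This is done at $q-1$ intermediate time scales. At each scale few blocks are revealed, so few cells lie in two of them. A typical cell therefore loses at most one of its $q$ directions per scale, and one direction survives.

**Proof.** Write $P,E$ for $P_\mu,E_\mu$, number the cells in reading order, and assume $I_\mu(f)>1/N$.

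A *configuration* is a reachable pair $(t,s_t)$. There are at most $(N+1)2^W\le4^W$ of them. Put
$$w_t=\tfrac12\bigl(E[f\mid s_{t-1},x_t=1]-E[f\mid s_{t-1},x_t=-1]\bigr).$$
Monotonicity gives $0\le w_t\le1/2$. Moreover,
$$f-Ef=\sum_t w_t(x_t-\mu),\qquad I_\mu(f)=\sum_tEw_t. \tag{1}$$

*Step 1: choosing the cells to attack.* Values $w_t\le N^{-2}$ contribute at most $1/N$ to $I_\mu(f)$. Split the other values into dyadic ranges. For one range $(\omega,2\omega]$, the number $A$ of times with $w_t$ in that range satisfies
$$\omega\,EA\ge c\,(I_\mu(f)-1/N)/\log N .$$
Call the cells read at those times *active*. The current configuration determines whether the next cell is active.

Let $p\in\{1,4,16,\dots\}$ maximize $pP(A\ge p)$, and put $m=\max(1,p/4)$. Since $A\le N$, we have $EA\le C\,pP(A\ge p)\log N$. Hence
$$\omega\,mP(A\ge m)\ge \frac{c\,(I_\mu(f)-1/N)}{(\log N)^2},\qquad P(A\ge2m-1)\ge\tfrac14P(A\ge m). \tag{2}$$
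The second inequality is trivial if $p=1$, and follows from maximality otherwise.

*Step 2: time scales.* Since $W\le n$, we have $g^2\ge W$. Put $m_0=1$ and $m_q=m$. For $1\le k<q$, let $m_k$ be the largest power of $4$ not exceeding $\min(m,b_k^2)$, where $b_k=ag^2(g^2/W)^{k-1}$. The ratios $r_k=m_k/m_{k-1}$ are positive integers, and
$$\sqrt{m_1}\le ag^2,\qquad \sqrt{r_k}\le 2g^2/W\quad(2\le k<q). \tag{3}$$
Since $b_{q-1}=anW/g^2$, we also have
$$r_q=1\qquad\text{or}\qquad\sqrt{m_{q-1}}\ge anW/(2g^2). \tag{4}$$

A *$k$-run* from a configuration $z$ reads cells until it has read $m_k$ active ones or the input ends. Let $Y$ be its final configuration. For $k\ge1$ it consists of $r=r_k$ successive $(k-1)$-runs, possibly empty. Their endpoints $z=Y_0,Y_1,\dots,Y_r=Y$ form a Markov chain.

In Steps 3–5, expectations refer to a run from a fixed $z$. All bounds are uniform in $z$.

*Step 3: selection rules.* Put $\theta=\kappa/(ag)$, where $\kappa\le1/4$ is a small constant chosen in Step 5. A *rule* for $S\in\mathcal B$ selects some active cells of $S$, deciding on each before it is read. The rule defines a law $Q^S$: given the past, a selected cell has mean $\mu-\theta$ and any other cell has mean $\mu$.

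We recursively define a *$k$-rule* for $k$-runs, together with a *load* $H_k^S(z,y)\ge0$. For the $k$-rule, write
$$R_k^S(z,y)=\frac{Q^S(Y=y)}{P(Y=y)}.$$

The $0$-rule selects the active cell of the run if there is one and it lies in $S$. The load $H_0^S(z,y)$ is the $P$-probability of this event given $Y=y$.

For $k\ge1$, set the cap $\lambda_k=16q^2a\sqrt{m_k}$ if $k<q$, and $\lambda_q=\infty$. Start with $M_0^S=1$ and $\Lambda_0^S=0$. Call $S$ *alive* in the $j$th subrun if
$$|M_{j-1}^S-1|\le\tfrac12\qquad\text{and}\qquad\Lambda_{j-1}^S\le\lambda_k .$$
If $S$ is alive, apply its $(k-1)$-rule in that subrun and put
$$M_j^S=M_{j-1}^SR_{k-1}^S(Y_{j-1},Y_j),\qquad \Lambda_j^S=\Lambda_{j-1}^S+H_{k-1}^S(Y_{j-1},Y_j).$$
Otherwise select nothing and leave both quantities unchanged. Finally, set $H_k^S(z,y)=E[\Lambda_r^S\mid Y=y]$.

By construction, $M_j^S$ is the likelihood ratio of $(Y_1,\dots,Y_j)$ under $Q^S$ against $P$. It is therefore a $P$-martingale, and $R_k^S(z,Y)=E[M_r^S\mid Y]$. Induction gives, pointwise for $1\le k<q$,
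$$\sum_S\Lambda_r^S\le qm_k,\qquad \sum_SH_k^S\le qm_k,\qquad H_k^S\le1+\lambda_1+\dots+\lambda_k\le Ca\sqrt{m_k}. \tag{5}$$

Let $K^S$ be the number of cells that the $k$-rule selects. Then
$$E_{Q^S}K^S\ge2^{-k}EK^S. \tag{6}$$
For $k=0$ there is equality, since the selection precedes any change of law. For $k\ge1$, condition the contribution of subrun $j$ on $Y_0,\dots,Y_{j-1}$. Their likelihood ratio is at least $1/2$ whenever $S$ is alive, and the induction hypothesis applies inside the subrun.

*Step 4: the final configuration reveals little.* Put $v_k=q(9/4)^k$. We claim that for every real vector $(u_S)_{S\in\mathcal B}$,
$$E\exp\Bigl(\sum_Su_S\bigl(R_k^S(z,Y)-1\bigr)-v_k\theta^2\sum_Su_S^2H_k^S(z,Y)\Bigr)\le1. \tag{7}$$

For $k=0$, let $t$ be the active cell. The likelihood ratio of the whole run is
$$Z^S=1-\theta\,\mathbf 1_{t\in S}\,\frac{x_t-\mu}{1-\mu^2},$$
where the indicator is $0$ if there is no active cell. We have $Ee^{\xi(x_t-\mu)}\le e^{\xi^2/2}$ for all real $\xi$, and $(\sum_{S\ni t}u_S)^2\le q\sum_{S\ni t}u_S^2$. Conditioning on the cells before $t$, these give (7) with $Z^S$ and $\mathbf 1_{t\in S}$ in place of $R_0^S$ and $H_0^S$. Jensen's inequality, conditionally on $Y$, then gives (7).

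For $k\ge1$, apply the induction hypothesis in subrun $j$, with coefficient $u_SM_{j-1}^S$ for each alive block and $0$ for the others. Alive blocks have $M_{j-1}^S\le3/2$. It follows that
$$\exp\Bigl(\sum_Su_S(M_j^S-1)-v_k\theta^2\sum_Su_S^2\Lambda_j^S\Bigr)$$
is a supermartingale starting at $1$. Conditional Jensen again gives (7).

Define
$$J_k=\max_z\sum_SE\bigl(R_k^S(z,Y)-1\bigr)^2.$$
The formula for $Z^S$ gives $J_0\le2q\theta^2$.

For $1\le k<q$, use (5) to choose $V=C\theta^2a\sqrt{m_k}$ with $v_k\theta^2H_k^S\le V$ everywhere. Fix $y$, take $u_S=(R_k^S(z,y)-1)/(2V)$, and keep only the outcome $Y=y$ in (7). This yields
$$\sum_S\bigl(R_k^S(z,y)-1\bigr)^2\le4V\ln\frac1{P(Y=y)} .$$
The entropy of $Y$ is at most $W\ln4$. Averaging over $y$ gives
$$J_k\le C\theta^2a\sqrt{m_k}\,W\qquad(1\le k<q). \tag{8}$$

*Step 5: few active cells escape selection.* Evaluate the rules of all blocks on the same input, drawn from $P$. Call a block *stopped* in a $k$-run if it is not alive in some subrun. A stopped block ends with $|M_r^S-1|>1/2$ or with $\Lambda_r^S>\lambda_k$. By orthogonality of martingale increments,
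$$E\,\#\{S:|M_r^S-1|>\tfrac12\}\le4\sum_SE(M_r^S-1)^2\le9r_kJ_{k-1}. \tag{9}$$

Let $1\le k<q$. By (3), (8) and the bound on $J_0$, the right side of (9) is at most $C\kappa^2\sqrt{m_k}/a$. By (5), at most $qm_k/\lambda_k=\sqrt{m_k}/(16qa)$ blocks exceed the cap. For small $\kappa$, the number $X$ of stopped blocks thus satisfies
$$EX\le\frac{\sqrt{m_k}}{8qa}.$$
Distinct blocks share at most $a^2$ cells. So the number of active cells of the run that lie in two or more stopped blocks is at most
$$\min(a^2X^2,m_k)\le aX\sqrt{m_k},$$
and its expectation is at most $m_k/(8q)$.

Call an active cell of a $k$-run *bad* if more than $k$ of its $q$ blocks fail to select it under their $k$-rules. No cell is bad in a $0$-run. A cell that is bad in a $k$-run is either bad in its subrun or lies in two stopped blocks. By induction, for $k<q$ the expected number of bad cells is at most $km_k/(8q)$.

Now consider a $q$-run. An active cell selected by no block is either bad in its $(q-1)$-run or lies in a stopped block. If $r_q=1$, no block is stopped. Otherwise, by (4), (8) and (9), the expected number of cells in stopped blocks is at most
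$$9a^2n\,r_qJ_{q-1}\le \frac{Cm\,a^3n\theta^2W}{\sqrt{m_{q-1}}}\le C\kappa^2m\le \frac m{8q}$$
for small $\kappa$. In total, the expected number of active cells of a $q$-run that no block selects is at most $m/8$.

*Step 6: conclusion.* On the whole input, start a $q$-run just before the $m$th active cell, if that cell exists. Apply the $q$-rules in this run, and select nothing outside it. The run contains $m$ active cells whenever $A\ge2m-1$. By Step 5 and (2),
$$\sum_SEK^S\ge mP(A\ge2m-1)-\frac m8P(A\ge m)\ge\frac m8P(A\ge m).$$
Nothing is selected before the run starts, so (6) still holds with $k=q$.

Under $Q^S$ the cells outside $S$ are independent with mean $\mu$. Since $f\ge f_S$, it follows that $E_{Q^S}f\ge Ef_S$. By (1),
$$Ef-Ef_S\ge Ef-E_{Q^S}f=\theta\,E_{Q^S}\!\!\sum_{t\text{ selected}}\!\!w_t\ge2^{-q}\theta\omega\,EK^S .$$
Summing over $S$ and using (2) gives $D_\mu(f)\ge c\theta\,(I_\mu(f)-1/N)/(\log N)^2$. ∎

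The next lemma connects memory with districting.

**Lemma 2.**

1. *A districted network of width $h$ has memory $Ch(\log N)^2$.*
2. *Let $f$ be a districted network of monotone neurons, and fix $U$ and $\mu$. There is a monotone $\tilde f$ with memory $C(\log N)^2$ such that*
$$|I_\mu(\tilde f)-I_\mu(f_U)|+|D_\mu(\tilde f)-D_\mu(f_U)|\le CN^{-3}.$$

**Proof.** (1) Traverse the tree depth first, always starting with a child whose region is largest. Partial sums must be stored only at ancestors where the traversal has moved beyond the first child. At each such ancestor, the current child has at most half of the cells. There are therefore at most $\log_2N$ such ancestors, and each needs $Ch\log N$ bits.

(2) Split each weighted sum into additions of two terms, and merge one-input nodes with their children. Then $f_U$ is computed by a binary tree with at most $2N$ nodes, each nondecreasing in its inputs. Cells of $U$ give constant leaves.

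Consider the following laws: $P_\mu$ itself, $P_\mu$ with one cell fixed to either sign, and $P_\mu$ with one member of $\mathcal B$ fixed to $-1$. These are at most $(q+3)N$ product laws, and expectations under them determine $I_\mu$ and $D_\mu$.

Put $\rho=N^{-5}$ and process the non-root nodes from the bottom up. For a node with output $Y$, let $\mathcal T$ contain the least possible value of $Y$ and its quantiles of orders $\rho,2\rho,\dots,1$ under each of these laws. Round $Y$ down to $\mathcal T$. This preserves monotonicity.

Under each law, every open gap of $\mathcal T$ has probability at most $\rho$. Given the cells outside the node's region, the root is a nondecreasing $\{0,1\}$-valued function of $Y$. Rounding can therefore change the root only when $Y$ falls in one particular gap. Since $Y$ is independent of those cells, this has probability at most $\rho$.

After all roundings, each expectation has changed by at most $2N\rho$, which gives the stated error. Each rounded output has at most $N^{10}$ values and can be encoded by its rank. The new network thus has width $2$, and part 1 applies. ∎

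Finally we pass from influences to a finite amount of noise.

**Lemma 3.** *Let $G>0$. Suppose that $I_\mu(f_U)\le G\,D_\mu(f_U)+2/N$ for all $U$ and all $|\mu|\le\varepsilon$. Then $\eta(f)\le C\varepsilon G$.*

**Proof.** Let each member of $\mathcal B$ arrive at an independent exponential time of rate $2\varepsilon G$. Let $U(s)$ be the union of the blocks that have arrived by time $s$. Put $\mu(s)=(2s-1)\varepsilon$, and let $p(s)$ be the average of $E_{\mu(s)}f_{U(s)}$ over the arrivals. For $0\le s\le1$,
$$p'(s)=2\varepsilon\,E\bigl[I_{\mu(s)}(f_{U(s)})-G\,D_{\mu(s)}(f_{U(s)})\bigr]\le4\varepsilon/N .$$
With probability at least $9/10$, at most $20\varepsilon G|\mathcal B|$ blocks arrive by time $1$. If $f$ tolerated that many blocks, we would have $p(0)\le1/3$ and $p(1)\ge3/5$. This contradicts the bound on $p'$. The lemma follows from $|\mathcal B|\le CN/(a^2n)$. ∎

## 3. Theorems and conclusions

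### 3.1. The stability of unrestricted monotone classifiers

We first record the known ceiling in the present notation.

**Theorem 1.** *Every monotone classifier satisfies $\Gamma(f)\le C\sqrt n$.*

**Proof.** The members of $\mathcal B$ of direction $e_1$ partition the grid. On such a block $S$, the class laws $P_+^S$ and $P_-^S$ have total variation distance $\delta_S\le C\varepsilon a\sqrt n$, by Pinsker's inequality. The law $\max(P_+^S,P_-^S)/(1+\delta_S)$ can be obtained from either class law by replacing the block, with probability $\delta_S/(1+\delta_S)$, by a suitable random pattern.

Put the blocks into $U$ independently with these probabilities. Comparing both classes with the common law and using monotonicity gives
$$E_UE_\varepsilon f(x^{U\leftarrow-1})\le E_UE_{-\varepsilon}f(x^{U\leftarrow+1}).$$
If $f$ tolerated $10\sum_S\delta_S$ blocks, Markov's inequality would make the left side at least $3/5$ and the right side at most $2/5$. Hence $\eta(f)\le C\varepsilon a\sqrt n$. ∎

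### 3.2. The stability of classifiers with bounded memory

**Theorem 2.** *A monotone classifier with memory $W\ge\log_2(N+1)$ satisfies*
$$\Gamma(f)\le C\,(nW^{q-1})^{1/(2q)}(\log N)^2 .$$

**Proof.** If $W>n$, use Theorem 1. Otherwise, every $f_U$ is monotone with memory $W$, and Lemmas 1 and 3 apply. ∎

### 3.3. The stability of districted neural networks

**Theorem 3.** *The following hold for any depth and any region shapes.*

1. *A districted network of monotone neurons satisfies $\Gamma(f)\le C\,n^{1/(2q)}(\log N)^3$.*
2. *A monotone classifier computed by a districted network of width $h$ satisfies $\Gamma(f)\le C\,(nh^{q-1})^{1/(2q)}(\log N)^3$.*

**Proof.** Part 2 follows from Lemma 2(1) and Theorem 2.

For part 1, let $W=C(\log N)^2$ be the memory bound of Lemma 2(2). If $W>n$, Theorem 1 suffices. Otherwise apply Lemma 1 to $\tilde f$. Its coefficient $G=Cag(\log N)^2$ is at most $CN$, because $ag\le a\sqrt n\le L$. Passing from $\tilde f$ back to $f_U$ therefore adds an error of at most $CN^{-2}\le1/N$.

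So the hypothesis of Lemma 3 holds for all $U$ and $\mu$. Since $g\le Cn^{1/(2q)}\log N$, the result follows. ∎

### 3.4. Conclusions

Section 4 shows that the exponents in Theorem 1 and Theorem 3(1) are both attained. As an illustration, take $a=1$, $\varepsilon=1/(2n)$, and $L$ a large constant multiple of $n$. Then $\Gamma$ is, up to a constant, the number of scratches of length $n$ that can be tolerated. Up to logarithmic factors, districted networks of monotone neurons tolerate $n^{1/4}$ horizontal and vertical scratches. They tolerate $n^{1/8}$ if both diagonals are also allowed. Overlapping regions tolerate $n^{1/2}$ in both cases.

These results do not contradict the comparison that Chen et al. make with a single neuron. Their conjecture is informal. If it is read as saying that small sub-networks on disjoint regions are as stable as a large network, then it fails for monotone classifiers as soon as blocks may cross in two directions. Indeed, apply Theorem 3(2) to any two of the directions. To come within logarithmic factors of the optimum, a monotone districted classifier needs width at least $n/(\log N)^{O(1)}$.

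## 4. Constructions

We use two facts about the majority of an odd number $M$ of independent signs with common mean $\beta\in[0,1/2]$.

**(F1)** If $\beta\sqrt M\le1/2$, the majority has mean between $c\beta\sqrt M$ and $\beta\sqrt M$.

Indeed, its mean vanishes at $\beta=0$, and its derivative is $M\binom{M-1}{(M-1)/2}\bigl((1-\beta^2)/4\bigr)^{(M-1)/2}$. In the stated range this lies between $c\sqrt M$ and $\sqrt M$.

**(F2)** Lowering the input means by amounts $d_i\ge0$ lowers the mean of the majority by at most $C_0\sum_id_i/\sqrt M$, where $C_0$ is absolute.

To see this, mark input $i$ independently with probability $d_i/(1+\beta)$, and set the marked inputs to $-1$. Given $j$ marks, the majority changes only if the original sum lies in $(0,2j]$. This has probability at most $Cj/\sqrt M$.

**Reduction to $a=1$.** In each aligned $a\times a$ square, take the majority of $a^2$ or $a^2-1$ cells, whichever number is odd. By (F1), the new array has margin between $ca\varepsilon$ and $a\varepsilon$, and it satisfies the Basic Assumption with $a=1$. The squares touched by one noise block are covered by four blocks of the new array. A monotone classifier of the new array therefore gives one of the original array, with only a constant loss in $\Gamma$. The cost is one level, $O(N)$ connections and $O(\log N)$ bits of memory.

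In the proofs below we take $a=1$. Each classifier tests whether an odd monotone score is positive, so it suffices to treat the class "+".

### 4.1. A multi-level districted network

**Theorem 4.** *There is a districted network of majority neurons, with at most $q+2$ levels, such that $\Gamma(f)\ge c\,n^{1/(2q)}$. For $a=1$, it has $q+1$ levels.*

**Proof.** Let $b$ be the largest odd integer with $b^q\le n$, and put $s=(1+\max_d\|e_d\|_\infty)\,b$. A *$k$-square* is an aligned square of side $s^k$. The units of level $0$ are the cells.

For $1\le k\le q$, choose a coordinate unit vector $e_k'$ not parallel to $e_k$. View a $k$-square as an $s\times s$ array of $(k-1)$-squares. For a suitable $p$, this array contains the distinct positions
$$p+ie_k+je_k',\qquad0\le i,j<b.$$
For each $j$, one level-$k$ neuron takes the majority of all level-$(k-1)$ units in the $b$ subsquares with that $j$. The fan-in is $b$ at level $1$ and $b^2$ at levels $2,\dots,q$.

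The score is the sum of the level-$q$ neurons in all complete $q$-squares. Their number is $\nu\asymp Nb^{1-2q}$. By (F1), without noise a level-$k$ neuron has mean $\asymp\varepsilon b^{k-1/2}$. The score then has mean at least $c\varepsilon Nb^{1/2-q}$.

For a noise set $U$, put $\Delta_v(U)=2\cdot\mathbf 1_{v\in U}$ at cells. At a neuron of fan-in $M$, put
$$\Delta_v(U)=\min\Bigl(2,\;C_0M^{-1/2}\sum_{v'\text{ child of }v}\Delta_{v'}(U)\Bigr).$$
By (F2) and induction, the noise lowers the mean of $v$ by at most $\Delta_v(U)$. Also by induction, $\Delta_v$ is subadditive in $U$. We may therefore consider one block at a time.

A block of direction $e_k$ meets at most $Cn/b^k$ of the $k$-squares. In each of them it meets at most $C$ level-$k$ regions. This is because $\det(e_k,\cdot)$ is constant on the block, while on the $j$th region it equals
$$\text{const}+j\det(e_k,e_k')\,s^{k-1}+O(s^{k-1}).$$
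So the sum of $\Delta_v$ over level $k$ is at most $Cn/b^k$. Each further level multiplies this bound by $C/b$, and at level $q$ it is at most $Cn/b^q\le C$.

Thus $\eta N/n$ blocks lower the mean score by at most $C\eta N/n$. For $\eta\le c\varepsilon\sqrt b$, the mean remains at least $c\varepsilon Nb^{1/2-q}$. The variance is at most $\nu$. By Chebyshev's inequality, the error probability is at most $C/(\varepsilon^2N)\le1/3$. ∎

### 4.2. A network with overlapping regions

Consider a tile with $n$ rows and $B$ columns, where $1\le B\le n$. A *line* is a nonempty intersection of the tile with a lattice line of direction $e_d$, labeled by $d$. There are at most $Cn$ lines.

Put $n_\ell=B$ for horizontal lines and $n_\ell=n$ for all others, so that $|\ell|\le n_\ell$. Define
$$\tau_\ell=4\sqrt{n_\ell\ln n},\qquad T=4\sqrt{Bn}.$$
The *cost* of a family of lines is the sum of their $\tau_\ell$.

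A line is *high* if its sum exceeds $\tau_\ell$, and *low* if its sum is below $-\tau_\ell$. In either case it is *flagged*. Let $K^+$ and $K^-$ be the costs of the high lines and of the low lines. Put
$$\Psi(x)=\sum_{i\text{ on no flagged line}}x_i+2(K^+-K^-).$$
We say that the tile *overflows* if $\max(K^+,K^-)>T$. Its vote is
$$\phi(x)=\begin{cases}T\,(\mathbf 1_{K^+>T}-\mathbf 1_{K^->T})&\text{if the tile overflows},\\ \max(-T,\min(T,\Psi(x)))&\text{otherwise.}\end{cases}$$

**Lemma 4.** *The vote $\phi$ is odd and monotone. If $0\le\delta\le1/\sqrt{Bn}$ and $U$ is the union of a family of lines of cost $K$, then*
$$E_\delta\,\phi(x^{U\leftarrow-1})\ge\delta Bn/2-5K .$$

**Proof.** Oddness is clear. Of two distinct lines that meet, at most one is horizontal, so $\tau_\ell\tau_{\ell'}\ge4T\ln n$. We may assume $\ln n\ge8$. This gives:

(∗) *In a family of cost at most $2T$, the members other than a given line $\ell$ cover at most $\tau_\ell/16$ cells of $\ell$.*

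*Monotonicity.* Raise one cell. Then $K^+$ cannot decrease and $K^-$ cannot increase. This settles every case in which the tile overflows before or after the change.

In the remaining case, the lines flagged before or after have total cost at most $2T$. First raise the cell with the flags held fixed, which does not lower $\Psi$. Then update the flags one at a time. Each update removes a low flag or adds a high flag, and so adds $2\tau_\ell$ to the second term of $\Psi$. The line concerned has sum at most $\tau_\ell+2$ in absolute value. By (∗), the first term changes by at most $\tau_\ell+2+\tau_\ell/16\le2\tau_\ell$. Hence $\Psi$ does not decrease.

*The mean without noise.* Call $x$ *regular* if every line sum has absolute value at most $3\tau_\ell/4$. Suppose the cells have a common mean in $[0,\delta]$. Each line sum then has mean at most $\sqrt{n_\ell}$. By Hoeffding's inequality and a union bound, $x$ is regular with probability at least $1-Cn^{-2}$.

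By Chebyshev's inequality, the tile sum has absolute value at most $3\sqrt{Bn}\le T-2$ with probability at least $3/4$. When both events hold, $\phi(x^{i\leftarrow+1})-\phi(x^{i\leftarrow-1})=2$ for every $i$. These differences are always nonnegative. So the derivative of $E_\mu\phi$ is at least $Bn/2$ on $[0,\delta]$. Since $E_0\phi=0$, we get $E_\delta\phi\ge\delta Bn/2$.

*The effect of noise.* If $K>T$, the loss is at most $2T\le2K$. Suppose that $0<K\le T$ and that $x$ is regular. By (∗), the sum of a line outside the family changes by at most $\tau_\ell/8$, so that line stays unflagged. Lines of the family cannot be high. Thus after the noise $K^+=0$ and $K^-\le K$, and the tile does not overflow.

A line of the family that is not low has at most $\tau_\ell$ cells. Therefore
$$\Psi(x^{U\leftarrow-1})\ge\sum_{i\notin U}x_i-3K .$$
Assign each cell of $U$ to one line of the family containing it. Regularity and (∗) give $|\sum_{i\in U}x_i|\le K$. Hence $\phi(x^{U\leftarrow-1})\ge\phi(x)-4K$. Irregular inputs add at most $2T\cdot Cn^{-2}\le K$ to the expected loss. ∎

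**Theorem 5.**

1. *There is a monotone classifier with $\Gamma(f)\ge c\sqrt{n/\ln n}$. It is computed by a network of threshold and piecewise-linear neurons, with weights of both signs, constant depth and $O(N)$ connections.*
2. *Let the directions be horizontal and vertical. For each integer $1\le B\le n$, there is a monotone classifier with memory $CB\log N$ and $\Gamma(f)\ge c\,(nB)^{1/4}/\sqrt{\ln n}$.*

**Proof.** For part 1, take $B=n$. In both parts, let $u$ be the largest odd integer not exceeding $\sqrt{n/B}$. Replace each aligned horizontal group of $u$ cells by its majority. By (F1), the new signs have mean $\delta\asymp\varepsilon\sqrt u$, and $\delta\sqrt{Bn}\le\varepsilon n\le1$.

Cut the new array into tiles with $n$ rows and $B$ columns. The score is the sum of $\phi$ over the complete tiles, whose number is $\asymp N/(uBn)$.

The entries touched by one noise block are covered by lines of total cost at most $C\sqrt{n\ln n}$:

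- In part 1, the block meets at most $C$ tiles, in one line each.
- In part 2, a vertical block meets at most two tile columns. A horizontal block meets at most $Cn/(uB)$ tile rows, each of cost $4\sqrt{B\ln n}$.

By monotonicity and Lemma 4, the mean score under $\eta N/n$ blocks is at least
$$\frac{c\,\varepsilon N}{\sqrt u}-C\eta N\sqrt{\frac{\ln n}{n}} .$$
Its variance is at most $T^2N/(uBn)=16N/u$. For $\eta\le c\varepsilon\sqrt{n/(u\ln n)}$, Chebyshev's inequality bounds the error probability by $C/(\varepsilon^2N)\le1/3$. Since $n/u\ge\sqrt{nB}$, both stability bounds follow.

For the size in part 1, each cell enters $q$ line sums and is gated by the flags of those $q$ lines. The remaining operations are sums, comparisons, clipping and one choice between two cases per tile. They take constant depth and $O(N)$ connections.

For the memory in part 2, read tile by tile and row by row. Store the current row, the $B$ column sums, the $B$ column sums over unflagged rows, and the numbers of high and low rows. At the end of a tile these determine $\phi$. The running score is an integer combination of $1$, $T$ and the two values of $\tau_\ell$, with coefficients $O(N)$. All this, with a counter for the current group, fits in $CB\log N$ bits. ∎

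For $C\log N\le W\le n$, take $B=\lfloor W/(C\log N)\rfloor$. Theorems 2 and 5(2) then show that, for horizontal and vertical blocks, the best stability of a monotone classifier with memory $W$ is $(nW)^{1/4}$, up to powers of $\log N$.

## 5. Further work and open problems

The bounds of Theorems 2 and 3 contain powers of $\log N$, so they determine the exponent of $n$ when $\log N=n^{o(1)}$. We do not know whether these factors can be replaced by powers of $\log n$, or removed.

For $q\ge3$ we have matched Theorem 2 only at polylogarithmic memory, and the full tradeoff remains open. It is also open whether the exponent $1/(2q)$ requires one level per direction, as in Theorem 4.

Finally, the noise produced in Lemma 3 may contain crossing blocks of different directions. It would be interesting to know the exponent when all blocks must be disjoint.
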